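# A SHORT PROOF OF POSTERIOR CONSISTENCY FOR NESTED DIRICHLET PROCESS MIXTURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Nested Dirichlet process mixtures of Gaussians estimate several densities at once, pooling the samples that appear to share one. Rodriguez, Dunson and Gelfand state that the posterior is weakly consistent when the number of groups is fixed and the true densities are Gaussian mixtures with compactly supported mixing distributions. In this paper we give a short proof that needs only the stick-breaking form of the prior and Hoeffding's inequality. For a fixed within-group precision and a fixed baseline of full support, it gives each group an exponential error bound that does not involve the other sample sizes. When these hyperparameters are random, the bound holds for samples of comparable size. As an illustration, we show that some restriction on the sample sizes is then necessary.

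*Key words and phrases.* Change of measure; Nested Dirichlet process; Posterior consistency; Unbalanced samples.

## 1. INTRODUCTION

Many studies produce one sample for each of several experimental conditions, and a Bayesian analysis will usually let these samples inform one another. Rodriguez et al. (2009) do so by placing a nested Dirichlet process (nDP) mixture of Gaussians on the joint densities of outcomes and predictors. Their main result, Theorem 2, concerns a fixed number of groups whose true densities are compactly supported mixtures of Gaussians. It states that the posterior is weakly consistent as all the sample sizes grow.

Arguments for results of this type draw on three sources. The first is the theory for a single sample. Schwartz (1965) derives weak consistency from positive prior mass on Kullback–Leibler neighborhoods, a property verified for Gaussian mixtures by Ghosal et al. (1999) and Wu and Ghosal (2008). Recent refinements keep this starting point (Bariletto and Walker, 2026). The second is the extension of that theory to several samples by Catalano et al. (2022), who obtain rates for hierarchical Dirichlet process mixtures under conditions relating the sample sizes. The third is model selection. The original proof of the nDP theorem, which is the only one known to us, asserts that the posterior finds the true partition of the groups because every partition has positive prior probability. It then applies the single-sample theory to each cluster. The assertion needs further argument, since a partition that splits a true cluster also contains the truth.

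In this paper, we use neither Kullback–Leibler neighborhoods nor recovery of the partition. Two observations replace them. First, with positive prior probability the random mixture is at least $e^{-\epsilon}$ times the true density at every point, which bounds the marginal likelihood from below with no appeal to limit theorems. Second, whatever the other samples show, a group keeps a fixed minimum probability of having a density of its own. Hoeffding's inequality then finishes the proof. This last step is Schwartz's comparison of a testing error with a marginal likelihood, written as a change of measure in the manner of Kleijn (2021). Bounding Gaussian kernels by a slightly wider one is familiar from bracketing arguments (Genovese and Wasserman, 2000), and our finite cover of the mixing distribution follows Ghosal et al. (1999).

The original proof treats cluster densities as independent given the partition, as they are when the within-group precision and the baseline are fixed. In that setting, for any baseline of full support, we prove the theorem with no condition on the relative sample sizes. Convergence holds in probability as the smallest size diverges, and almost surely whenever all sizes increase strictly. Under hyperpriors the same proof covers samples of comparable size, and the conclusion can fail otherwise.

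Section 2 sets out the model, and the whole proof is in section 3. Section 4 presents the counterexample and section 5 offers some closing comments. Appendix A uses a longer argument, for fixed precision and a fixed normal-inverse-Wishart baseline, to extend almost sure convergence to designs in which some sample sizes stall while others grow.

## 2. NESTED DIRICHLET PROCESS MIXTURES

**2.1. The prior.** Let $\eta=(\theta,\Sigma)$ range over the space $\Theta$ of mean vectors in $\mathbb R^d$ and positive definite covariance matrices. Write $\phi_\eta$ for the Gaussian density and $g_H=\int\phi_\eta\,H(d\eta)$. A Dirichlet process with precision $\beta>0$ and baseline $H_0$ is the random measure

$$H=\sum_{l\ge1}w_l\delta_{\eta_l},\qquad w_l=v_l\prod_{s<l}(1-v_s),\tag{1}$$

where the $v_l\sim\mathrm{Beta}(1,\beta)$ and $\eta_l\sim H_0$ are independent (Sethuraman, 1994). We denote the law of $g_H$ by $\mu$. We assume that $H_0$ charges every nonempty open subset of $\Theta$, as does the normal-inverse-Wishart (NIW) baseline of Rodriguez et al. (2009).

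The nDP mixture prior $\Pi$ on $(g_1,\dots,g_J)$ is generated in two stages (Rodriguez et al., 2008). The groups are partitioned into blocks according to the ties in a Dirichlet process sample of size $J$, whose precision $\alpha$ may be fixed or have its own prior. Each block then receives an independent draw from $\mu$, shared by its members. All we need from the first stage is that each of the finitely many partitions has positive probability. Let $\rho>0$ be the smallest of these probabilities.

We call the hyperparameters *fixed* if $\beta$ and $H_0$ are constants, and *random* if they are drawn beforehand from some hyperprior, independently of the partition. Model (10) of Rodriguez et al. (2009) takes

$$\beta\sim\mathrm G(a_\beta,b_\beta),\qquad H_0=\mathrm{NIW}(\theta_0,\kappa_0,\nu_0,\Sigma_0),\tag{2}$$

with independent normal, gamma and Wishart priors on $\theta_0$, $\kappa_0$ and $\Sigma_0$.

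**2.2. Weak consistency for collections of densities.** Throughout, $J$ is fixed and the true densities are $g_j^0=g_{P_j}$, where each $P_j$ has compact support in $\Theta$. Any of them may coincide. The observations $z_{1j},z_{2j},\dots$ are drawn from $g_j^0$, all independently, and $\mathbb E_0$ denotes expectation under this law. The data $\mathbf z$ consist of the first $n_j$ observations of each group. We put $n_\cdot=\sum_jn_j$ and $L_j(g)=\prod_{i\le n_j}g(z_{ij})$.

Weak consistency means that $\Pi(\mathcal U\mid\mathbf z)\to1$ for every weak neighborhood $\mathcal U$ of $(g_1^0,\dots,g_J^0)$. The complement of such a neighborhood is covered by finitely many sets of the form

$$A_j=\Big\{\Big|\int\psi\,(g_j-g_j^0)\Big|>2\delta\Big\},\tag{3}$$

with $\delta>0$ and $\psi:\mathbb R^d\to[0,1]$ continuous. We bound the posterior probability of (3) for every measurable $\psi$ with values in $[0,1]$.

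Inequalities between densities are required only almost everywhere. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. POSTERIOR CONSISTENCY

**3.1. Mixtures that dominate the true density.** We begin with a property of the prior alone.

**Proposition 1.** *If $P$ has compact support, then $\mu\{g\ge e^{-\epsilon}g_P\}>0$ for every $\epsilon>0$.*

*Proof.* When $\Sigma'-\Sigma$ is positive definite, $\log(\phi_\eta/\phi_{\eta'})$ is a strictly concave quadratic in $z$, so its maximum is finite and continuous in $(\eta,\eta')$. At $\eta'=(\theta,t\Sigma)$ with $t>1$ the maximum is $(d/2)\log t$, which is below $\epsilon/2$ for $t$ near one. Hence every point of $\Theta$ has an open neighborhood $U$ and a nonempty open set $V$ such that

$$\phi_{\eta'}\ge e^{-\epsilon/2}\phi_\eta\qquad\text{for all }\eta\in U,\ \eta'\in V.$$

Cover the support of $P$ by finitely many such neighborhoods, make them disjoint, and discard the $P$-null pieces. This gives pairs $(U_l,V_l)$, $l\le r$, with masses $p_l=P(U_l)>0$ summing to one.

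In (1), consider the event that $\eta_l\in V_l$ and $w_l>e^{-\epsilon/2}p_l$ for all $l\le r$. It has positive probability, because the atoms are independent of the weights and $(w_1,\dots,w_r)$ has a positive density on $\{w_l>0,\ \sum w_l<1\}$. On this event,

$$g_H\ge e^{-\epsilon/2}\sum_{l\le r}p_l\phi_{\eta_l}\ge e^{-\epsilon}\sum_{l\le r}\int_{U_l}\phi_\eta\,P(d\eta)=e^{-\epsilon}g_P.\qquad\square$$

**3.2. From domination to consistency.** The inequality of Hoeffding (1963) states that an average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $\delta$ with probability at most $2e^{-2\delta^2n}$.

**Proposition 2.** *Let $\nu$ be any prior on $(g_1,\dots,g_J)$ with $\nu\{g_k\ge e^{-\epsilon}g_k^0\text{ for all }k\}\ge c>0$. Then*

$$\mathbb E_0\,\nu(A_j\mid\mathbf z)\le 4c^{-1}\exp(\epsilon n_\cdot-2\delta^2n_j).$$

*Proof.* Consider two joint laws for the densities and the data. Under $M$, the densities come from $\nu$ and the data are sampled from them. Under $Q$, the data come from the truth and the densities are sampled from the posterior. The two laws have the same conditional distribution given $\mathbf z$, and their marginal densities for $\mathbf z$ satisfy

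$$\int\prod_kL_k(g_k)\,d\nu\ \ge\ c\,e^{-\epsilon n_\cdot}\prod_kL_k(g_k^0).$$

Therefore $Q\le c^{-1}e^{\epsilon n_\cdot}M$. With $\bar\psi$ the average of $\psi$ over sample $j$, the triangle inequality gives

$$\mathbb E_0\,\nu(A_j\mid\mathbf z)=Q(A_j)\le Q\Big(\Big|\bar\psi-\int\psi g_j^0\Big|>\delta\Big)+c^{-1}e^{\epsilon n_\cdot}M\Big(\Big|\bar\psi-\int\psi g_j\Big|>\delta\Big).$$

By Hoeffding's inequality, applied given $g_j$ in the second case, both probabilities on the right are at most $2e^{-2\delta^2n_j}$. $\square$

**3.3. Consistency of the nested mixture.** To treat one group, we regard the other samples as part of its prior.

**Theorem 1.** *Under the assumptions of section 2, the bound*

$$\mathbb E_0\,\Pi(A_j\mid\mathbf z)\le Ce^{-\delta^2n_j}\tag{4}$$

*holds, with $C$ independent of the sample sizes, in each of the following cases.*

*(a) The hyperparameters are fixed and $n_1,\dots,n_J$ are arbitrary.*

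*(b) The hyperparameters are random and $n_\cdot\le Rn_j$, for a constant $R$ on which $C$ may depend.*

*Proof.* (a) Condition on the partition of the other groups and on their densities. The probability that $j$ forms a block by itself is then the probability of one full partition divided by a number at most one, so it is at least $\rho$. In that case $g_j$ is a fresh draw from $\mu$. Observing the other samples $\mathbf z_{-j}$ changes only the law of the variables on which we conditioned. Hence, whatever those samples are,

$$\nu:=\Pi(g_j\in\cdot\mid\mathbf z_{-j})\ge\rho\mu.$$

The posterior of $g_j$ is the update of $\nu$ by sample $j$, which under the truth is independent of $\mathbf z_{-j}$. Apply Proposition 2 to this single group, with $\epsilon=\delta^2$ and $c=\rho\,\mu\{g\ge e^{-\epsilon}g_j^0\}$, which is positive by Proposition 1. Averaging over $\mathbf z_{-j}$ gives (4).

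(b) Take $\epsilon=\delta^2/R$. Given the hyperparameters and the partition into singletons, the densities are independent, so by Proposition 1 they all satisfy $g_k\ge e^{-\epsilon}g_k^0$ with positive probability. This probability remains positive after averaging, and Proposition 2 applies with $\nu=\Pi$. $\square$

The theorem of Rodriguez et al. (2009) follows.

**Corollary 1.** *With fixed hyperparameters, the posterior is weakly consistent in probability as $\min_jn_j\to\infty$. It is weakly consistent almost surely along any sequence of sample sizes with $\min_jn_j(t)/\log t\to\infty$, and in particular whenever all the $n_j(t)$ increase strictly, at any relative rates. With random hyperparameters, it is weakly consistent almost surely as $\min_jn_j\to\infty$ with $\max_jn_j/\min_jn_j$ bounded.*

*Proof.* The first claim is immediate from (4). For the second, (4) is summable in $t$, so $\sum_t\Pi(A_j\mid\mathbf z)<\infty$ almost surely. For the third, (4) is summable over all admissible vectors of sample sizes, since the number with a given minimum grows polynomially. A countable base of neighborhoods gives a single null set. $\square$

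*Remark 1.* It is enough that the support of $H_0$ contain those of the $P_j$. The coefficients of the quadratic $\log\phi_\eta$ are continuous in $\eta$. Taking $V=U$ to be small balls centered in the support of $P$ therefore proves Proposition 1 with $e^{-\epsilon(1+|z|^2)}$ in place of $e^{-\epsilon}$. The bound $Q\le c^{-1}e^{\epsilon Dn_\cdot}M$ then holds on the event $\sum_{i,k}(1+|z_{ik}|^2)\le Dn_\cdot$. For large $D$ its complement has true probability at most $e^{-n_\cdot}$, because $|z|^2$ has an exponential moment. Thus (4) persists with a smaller positive exponent, and so does Corollary 1.

## 4. AN ILLUSTRATION: A SHARED PRECISION AND UNBALANCED SAMPLES

The restriction in Theorem 1(b) cannot simply be dropped. A very large Gaussian sample can drive the posterior of $\beta$ toward zero, which forces the other groups to look Gaussian too. Ascolani et al. (2023) find such a collapse of the precision in certain single-sample mixtures. Linero (2026) describes a different inconsistency caused by a prior on the precision, for Dirichlet processes without a kernel.

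**Proposition 3.** *Let $J=2$, use the hyperpriors (2), and let $g_1^0$ be the equal mixture of $\mathrm N(\pm\frac\pi2e_1,I)$, where $e_1=(1,0,\dots,0)$. There are a weak neighborhood $\mathcal U$ of $g_1^0$, a Gaussian density $g_2^0$ and a strictly increasing sequence $n_2(t)$ such that, with $n_1(t)=t$, we have $\Pi(g_1\in\mathcal U\mid\mathbf z)\to0$ almost surely.*

*Proof.* Let $\hat g$ be the characteristic function of the first coordinate under $g$, and put

$$F(g)=\hat g(2)-\hat g(1)^3\,\overline{\hat g(1)}.$$

This functional is weakly continuous, is Lipschitz in $(\hat g(1),\hat g(2))$, and vanishes on Gaussians. Since $|F(g_1^0)|=e^{-2}$, we may take $\mathcal U=\{|F|>e^{-2}/2\}$. For now fix $n_1$, on which constants may depend, and let $n=n_2\to\infty$.

Let $M$ be the joint law under the model. Let $M_*$ be the law of the data when $H_0$ is drawn from its hyperprior and each group is sampled from one Gaussian, drawn independently from $H_0$. This is the law of the data under $M$ given that the groups lie in different blocks and each uses only its first atom. Now $\mathbb E(w_1^n\mid\beta)=\prod_{i\le n}i/(\beta+i)\ge e^{-\beta(1+\log n)}$. Integrating over $\beta\le1/\log n$ shows that, as laws of the data,

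$$M\ge c(\log n)^{-a_\beta}M_*.\tag{5}$$

Let $T_n$ be the event that the empirical distribution $G_n$ of the second sample satisfies $|F(G_n)|\le n^{-1/4}$ and $|\hat G_n(1)|\ge1/\log n$. Chebyshev's inequality gives $M_*(T_n)\to1$. We claim that

$$M(T_n,\ g_1\in\mathcal U)=O\big((\log n)^{-a_\beta-1}\big).\tag{6}$$

By Chebyshev's inequality again, outside an event of $M$-probability $O(n^{-1/2})$, the event $T_n$ implies

$$|F(g_2)|\le2n^{-1/4}=:\tau^8,\qquad|\hat g_2(1)|\ge1/(2\log n).$$

For large $n$, having also $g_1\in\mathcal U$ puts the groups in different blocks, where they are independent given $(\beta,H_0)$. Split off the first atom, writing $g_2=w\phi_\eta+(1-w)g'$, and set $u=\hat\phi_\eta(1)$ and $u'=\hat g'(1)$. Then $F(g_2)$ is a quartic in $w$ whose leading coefficient has modulus $|u-u'|^4$. So either $|u-u'|\le\tau$, or $w$ is within $\tau$ of one of four roots that do not depend on $w$.

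In the first case $|u|\ge\sqrt\tau$ for large $n$. As $|u|=e^{-\Sigma_{11}/2}$, the entry $\Sigma_{11}$ is confined to an interval of length $4\sqrt\tau$ determined by $u'$. Given $H_0$ and $u'$, this entry has an inverse gamma density bounded by $C/(\Sigma_0)_{11}$. Since $(\Sigma_0)_{11}$ is gamma distributed, this case has probability $O(n^{-c})$.

The second case has probability at most $4\{(2\tau)^\beta+2\beta\tau\}$ given $(\beta,H_0)$. Independently, $g_1\in\mathcal U$ has conditional probability at most $C\beta$, because $|F(g_1)|\le C(1-w_1)$ for the first weight $w_1$ of $g_1$, and $\mathbb E(1-w_1\mid\beta)\le\beta$. Since $\mathbb E\{\beta(2\tau)^\beta\}=O((\log n)^{-a_\beta-1})$, we obtain (6).

By (5) and (6), the $M_*$-expectation of $1_{T_n}\Pi(g_1\in\mathcal U\mid\mathbf z)$ tends to zero, so $\Pi(g_1\in\mathcal U\mid\mathbf z)\to0$ in $M_*$-probability. Now draw the first sample independently from $g_1^0$ instead, keeping the law of the infinite second sequence. The new law is absolutely continuous with respect to $M_*$, under which the first sample has a positive conditional density. The convergence therefore persists, and it holds in mean.

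For each $n_1=t$, choose $n_2(t)>n_2(t-1)$ so that this mean is at most $2^{-t}$. The posterior probabilities are then summable in $t$ almost surely. By Fubini's theorem, this remains true given almost any value of the Gaussian density $g_2^0$. $\square$

## 5. DISCUSSION

We have derived weak consistency of nDP mixtures from two lower bounds on the prior and one concentration inequality. The argument applies to any prior on partitions with full support. It also shows, in the settings of Corollary 1, that groups with different true densities are eventually separated, since their densities have disjoint weak neighborhoods. Whether groups with the same true density are eventually merged is a separate question, which consistency does not require us to answer.

Because $\psi$ need not be continuous, Theorem 1 also gives consistent estimates of the average of a bounded function of the outcome over any region of predictors with positive volume. We have not reproved the corollaries of Rodriguez et al. (2009) on pointwise convergence of conditional means, which need more than weak consistency. Nor have we determined exactly how unbalanced the samples may be under the hyperpriors (2).

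## APPENDIX A. ALMOST SURE CONVERGENCE OVER ALL SAMPLE SIZES

Corollary 1 does not give almost sure convergence when one sample size stalls for long stretches while the others grow. This appendix covers that case, and nothing above depends on it. Here $\beta$ is fixed, $H_0$ is a fixed NIW distribution, and $m_k=\int L_k(g)\,\mu(dg)$.

**A.1. A sharper bound on the marginal likelihood.** We refine Proposition 1 by the moment matching of Ghosal and van der Vaart (2001).

**Proposition 4.** *Almost surely, $m_k\ge\exp\{-(\log n_k)^{3d+2}\}L_k(g_k^0)$ for all large $n_k$.*

*Proof.* Write $n=n_k$ and let $K$ be the support of $P_k$. As $g_k^0$ has Gaussian tails, the sample almost surely lies in the ball $|z|\le\log n$ for all large $n$. On this ball, $|\log\phi_\eta|\le C\log^2n$ for $\eta\in K$. Let $q_\eta$ be the Taylor polynomial of the exponential of degree $s=\lceil\log^3n\rceil$, evaluated at $\log\phi_\eta$. The remainder formula gives $e^{-1/n}\le q_\eta/\phi_\eta\le e^{1/n}$ on the ball for large $n$.

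The $q_\eta$, $\eta\in K$, form a compact set of polynomials in $z$ of degree at most $2s$. By Carathéodory's theorem, $\int q_\eta\,dP_k$ is a convex combination $\sum_{l\le r}p_lq_{\eta_l^0}$ with $p_l>0$, $\eta_l^0\in K$ and $r\le(2s+1)^d+1$. Hence $\sum p_l\phi_{\eta_l^0}\ge e^{-2/n}g_k^0$ on the ball.

Put $\tau=n^{-2}$ and $t_l=p_l/(p_l+\dots+p_r)$. In (1), consider the event

$$|\eta_l-\eta_l^0|\le\tau,\qquad0\le v_l-(1-\tau)t_l\le\tau\qquad(l\le r).$$

Its probability is at least $n^{-Cr}$. Indeed, the density of $H_0$ is bounded below near $K$, and $\mathrm{Beta}(1,\beta)$ gives mass at least $c\tau^{\max(1,\beta)}$ to each subinterval of $[0,1]$ of length $\tau$.

On this event $v_l\ge(1-\tau)t_l$ and $1-v_l\ge(1-\tau)(1-t_l)$, so $w_l\ge(1-\tau)^rp_l\ge e^{-1/n}p_l$ for large $n$. Also $\phi_{\eta_l}\ge e^{-1/n}\phi_{\eta_l^0}$ on the ball, since the logarithms differ by at most $C\tau\log^2n$. Thus $g_H\ge e^{-4/n}g_k^0$ on the ball, and $m_k\ge e^{-4}n^{-Cr}L_k(g_k^0)$. $\square$

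**A.2. Uniform consistency.** We pass from distribution functions to densities through smoothness, in the spirit of Chae and Walker (2017). We use the inequality of Kiefer (1961): the empirical distribution function $G_N$ of $N$ independent draws from any $G$ on $\mathbb R^d$ satisfies $\mathbb P(\|G_N-G\|_\infty>t)\le C_de^{-Nt^2}$.

**Theorem 2.** *For fixed $\beta$, a fixed NIW baseline and every $\epsilon>0$, almost surely*

$$\Pi\big(\max_j\|g_j-g_j^0\|_\infty>\epsilon\mid\mathbf z\big)\to0\qquad\text{as }\min_jn_j\to\infty.$$

By Scheffé's lemma, this implies weak consistency in the same limit.

*Proof.* Whenever $g_j^0\ne g_h^0$, the finite integral $\int g_j^0\log\{(g_h^0+\epsilon)/g_j^0\}$ decreases to a negative limit as $\epsilon\downarrow0$, by monotone convergence and Jensen's inequality. Shrinking $\epsilon$, we may assume that all these integrals are negative.

Fix a set $B$ of groups, let $h\in B$ have the largest sample size $N$ in $B$, and put $D=\{g:\|g-g_h^0\|_\infty>\epsilon\}$. When $B$ is a block, write $g_B$ for its density. We show that two events have vanishing posterior probability. As there are finitely many choices of $B$ and $h$, this proves the theorem.

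*First event: $B$ is a block and $g_B\in D$.* The Lipschitz constant $\Lambda$ of $g_H$ is at most $C\int\|\Sigma^{-1}\|^{(d+1)/2}dH$. Under $H_0$ the matrix $\Sigma^{-1}$ is Wishart, so its norm has an exponential moment. Jensen's inequality gives $\mathbb E\Lambda^r\le(Cr)^{r(d+1)/2}$ for integers $r\ge1$, and Markov's inequality then gives $\mu(\Lambda>t)\le C\exp(-ct^{2/(d+1)})$.

If $g\in D$ has $\Lambda\le N^{1/(4d)}$, then $g-g_h^0$ keeps one sign and exceeds $\epsilon/2$ in modulus on a cube of volume $cN^{-1/4}$. For large $N$, the two distribution functions therefore differ somewhere by more than $2N^{-1/3}$.

Let $E_N$ be the event that the empirical distribution function of sample $h$ is uniformly within $N^{-1/3}$ of the true one. By Kiefer's inequality, $E_N$ holds almost surely for all large $N$, whereas $\mathbb P_g(E_N)\le Ce^{-N^{1/3}}$ under sampling from any such $g$. Consequently, for some $\lambda>0$ and all large $N$,

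$$X=\int_D\prod_{k\in B}\frac{L_k(g)}{L_k(g_k^0)}\,\mu(dg)\qquad\text{satisfies}\qquad\mathbb E_0(X1_{E_N})=\int_D\mathbb P_g(E_N)\,\mu(dg)\le e^{-2N^\lambda}.$$

At most $N^J$ vectors $(n_k)_{k\in B}$ have maximum $N$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $X\le e^{-N^\lambda}$ for all of them once $N$ is large.

In Bayes' formula, compare each partition containing $B$ with the one that breaks $B$ into singletons. The factors from the other blocks cancel, and Proposition 4 yields

$$\Pi(B\text{ is a block},\ g_B\in D\mid\mathbf z)\le\frac X\rho\prod_{k\in B}\frac{L_k(g_k^0)}{m_k}\le\rho^{-1}\exp\{J(\log N)^{3d+2}-N^\lambda\}\to0.$$

*Second event: $B$ is a block, $g_B\notin D$, and $B$ contains a group $j$ with $g_j^0\ne g_h^0$.* Now $g_B\le g_h^0+\epsilon$. Comparing each partition containing $B$ with the one that splits off $j$ alone bounds the posterior probability by

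$$\frac1\rho\cdot\frac{L_j(g_h^0+\epsilon)}{L_j(g_j^0)}\cdot\frac{L_j(g_j^0)}{m_j}.$$

This involves only sample $j$. By the strong law and the choice of $\epsilon$, the middle factor decays exponentially in $n_j$ almost surely. By Proposition 4, the last factor is at most $e^{o(n_j)}$. $\square$

## REFERENCES

Ascolani, F., A. Lijoi, G. Rebaudo, and G. Zanella (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika* **110**, 551–558.

Bariletto, N. and S. G. Walker (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Catalano, M., P. De Blasi, A. Lijoi, and I. Prünster (2022). Posterior asymptotics for boosted hierarchical Dirichlet process mixtures. *Journal of Machine Learning Research* **23**(80), 1–23.

Chae, M. and S. G. Walker (2017). A novel approach to Bayesian consistency. *Electronic Journal of Statistics* **11**, 4723–4745.

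Genovese, C. R. and L. Wasserman (2000). Rates of convergence for the Gaussian mixture sieve. *The Annals of Statistics* **28**, 1105–1127.

Ghosal, S., J. K. Ghosh, and R. V. Ramamoorthi (1999). Posterior consistency of Dirichlet mixtures in density estimation. *The Annals of Statistics* **27**, 143–158.

Ghosal, S. and A. W. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics* **29**, 1233–1263.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics* **11**, 649–660.

Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *The Annals of Statistics* **49**, 182–202.

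Linero, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

Rodriguez, A., D. B. Dunson, and A. E. Gelfand (2008). The nested Dirichlet process. *Journal of the American Statistical Association* **103**, 1131–1154.

Rodriguez, A., D. B. Dunson, and A. E. Gelfand (2009). Bayesian nonparametric functional data analysis through density estimation. *Biometrika* **96**, 149–162. All numbering and comments here refer to the manuscript version, *Nonparametric functional data analysis through Bayesian density estimation*.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **4**, 10–26.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica* **4**, 639–650.

Wu, Y. and S. Ghosal (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electronic Journal of Statistics* **2**, 298–331.
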